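\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\begin{document}
\title[Counting solutions of an eigenvalue problem]{Counting the solutions of a nonlinear eigenvalue problem for matrices.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ekeland used Legendre duality to find one $N\times N$ matrix $x$ solving
$Ax=|\det x|^{p/N}x^{-T}+f$, where $A$ is a positive definite operator on
matrices. Let $1<p<\infty$, $p\neq2$, and $s=N\max\{1/p,1-1/p\}$. When $s$ is
not an integer, we prove that for every $A$ and almost every $f$ there are at
least $\sum_{j<s}\binom{N}{j}$ solutions, and that this bound is sharp. When
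$s$ is an integer, we prove a weaker bound, which is still exponential in $N$.
The results extend to rectangular matrices.
\end{abstract}
\maketitle

\section{Introduction}

Our aim is to count the solutions of the equation:
\begin{equation}
Ax=|\det x|^{p/N}x^{-T}+f \label{eq}
\end{equation}
The unknown $x$ is an invertible real $N\times N$ matrix, $f$ is a given
matrix, and $A$ is a symmetric positive definite operator on the
$N^{2}$-dimensional space of matrices. The solutions are the critical points
of:
\[
\Phi(x)=\frac12(Ax,x)-\frac{N}{p}|\det x|^{p/N}-(f,x)
\]
Ekeland \cite[Section 5]{Ek} considered this problem as an application of his
duality theory. He obtained one critical point, by minimization when $p<2$, and
by passing to the conjugate exponent $q$ when $p>2$. We ask how far the number
one can be raised.

Let $1<p<\infty$, $p\neq2$, $1/p+1/q=1$, and set $s=N\max\{1/p,1/q\}$. Assume
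that $s$ is not an integer, which excludes at most $N-1$ values of $p$. We show
that, for every $A$ and almost every $f$, equation (\ref{eq}) has at least
\begin{equation}
\sum_{0\leq j<s}\binom{N}{j} \label{count}
\end{equation}
solutions. When $A$ is the identity, it has exactly that many for all $f$ in a
non-empty open set. So the best bound is a step function of $p$. It is never
less than $2^{N-1}$, and it equals $2^{N}-1$ as soon as $p>N$. For $3\times3$
matrices, it is $4$ when $2<p<3$ and $7$ when $p>3$. An example shows that
``almost every'' cannot be replaced by ``every''. When $s$ is an integer, we
get at least $2^{s-1}$ solutions for almost every $f$, but we do not know the
best bound. We treat $N\times K$ matrices at the same time, with $|\det x|$
replaced by the volume spanned by the columns. This includes the powers of the
area functional of \cite[Example 5]{Ek}.

The difficulty lies in the singular matrices, where $\Phi$ is in general not
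even Lipschitz. By duality we may take $p<2$, so that $s=N/p$. The restriction
of $\Phi$ to the matrices of corank $j$ has critical points of its own. They do
not solve (\ref{eq}), and their number depends on $A$ and $f$. Morse theory on
the space of all matrices ignores those with $j>s$, while Morse theory on the
invertible matrices ignores those with $j<s$. We need a space which ignores both
kinds. It will consist of the pairs $(x,S)$, where $S$ is positive
semi-definite, $xS=0$ and $\rank S<s$. The number (\ref{count}) is the dimension
of its mod $2$ cohomology with compact supports.

This space is a truncated version of Vassiliev's resolution of the set of
singular matrices \cite{Va}. The decomposition of its cohomology by
Grassmannians goes back to Miller \cite{Mi} and Vassiliev; what we add is its
relation to the exponent $p$. We know of no earlier multiplicity result for
(\ref{eq}). The closest results concern critical points of distance functions.
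For the Frobenius norm, which corresponds to $A=I$, Baaijens and Draisma
\cite{BD} count the complex critical points on $\{\det x=\pm1\}$, and
Drusvyatskiy, Lee and Thomas \cite{DLT} count real ones on orthogonally
invariant sets by reduction to diagonal matrices. We use that reduction for our
examples, but it is not available for general $A$. For an arbitrary inner
product, Kozhasov, Muniz, Qi and Sodomaco \cite{KMQS} prove by Morse theory that
a generic matrix has at least $\min\{N,K\}$ real critical approximations of rank
one.

We begin with the duality, and with a study of $\Phi$ near the singular
matrices. Next we introduce the space of pairs and prove the lower bound. We
then solve the case $A=I$, which gives sharpness, and we end with the integer
values of $s$.

\section{The eigenvalue problem and its dual.}

Let $N\geq K\geq1$. Denote by $X$ the space of real $N\times K$ matrices, with
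the inner product $(x,y)=\tr x^{T}y$ and the norm $|x|$. The \emph{corank} of
$x$ is the dimension of $\ker x\subset\mathbb{R}^{K}$. Let $\Sigma_{j}$ be the
manifold of matrices of corank $j$, and set $\Omega=\Sigma_{0}$ and
$\Sigma=X\setminus\Omega$. Define:
\[
v(x)=\left(\det x^{T}x\right)^{1/2}\quad(x\in X),\qquad
x^{\sharp}=x\left(x^{T}x\right)^{-1}\quad(x\in\Omega)
\]
Thus $v(x)$ is the product of the singular values of $x$, and the singular
values of $x^{\sharp}$ are their inverses. The gradient of $\ln v$ is
$x^{\sharp}$, and:
\begin{equation}
x^{T}x^{\sharp}=I,\qquad x^{\sharp}x^{T}=\Pi_{x} \label{sharp}
\end{equation}
where $\Pi_{x}$ is the orthogonal projection onto $\im x$. If $N=K$, then
$v(x)=|\det x|$ and $x^{\sharp}=x^{-T}$. Throughout, $A:X\rightarrow X$ is
symmetric and positive definite, and:
\[
Q(x)=\frac12(Ax,x)-(f,x),\qquad F_{p}(x)=\frac{K}{p}\,v(x)^{p/K}
\]

\begin{definition}
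A solution of problem $\mathcal{P}(A,f,p)$ is a critical point of $Q-F_{p}$ in
$\Omega$, that is, a matrix $x\in\Omega$ such that:
\[
Ax=v(x)^{p/K}x^{\sharp}+f
\]
\end{definition}

The restriction to $\Omega$ is harmless. At a point of $\Sigma$ the function
$F_{p}$ is minimal, so its derivative vanishes if it exists. The only possible
critical point of $Q-F_{p}$ in $\Sigma$ is therefore $A^{-1}f$, and this matrix
lies in $\Omega$ for almost every $f$.

The following is the duality of \cite[Sections 3 and 5]{Ek}, written for
rectangular matrices.

\begin{lemma}
\label{dual}Let $1<p<\infty$ and $1/p+1/q=1$. The map $x\mapsto Ax-f$ is a
bijection from the solutions of $\mathcal{P}(A,f,p)$ to those of
$\mathcal{P}(A^{-1},-A^{-1}f,q)$.
\end{lemma}

\begin{proof}
Let $x\in\Omega$, $\lambda=v(x)^{p/K}$ and
$y=F_{p}^{\prime}(x)=\lambda x^{\sharp}$. Then $v(y)=v(x)^{p-1}$, so that
$v(y)^{q/K}=\lambda$. Since $y^{\sharp}=x/\lambda$, we get
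$F_{q}^{\prime}(y)=x$. By symmetry, $F_{p}^{\prime}$ and $F_{q}^{\prime}$ are
inverse bijections of $\Omega$. With $y=Ax-f$, the equation
$y=F_{p}^{\prime}(x)$ is thus equivalent to
$A^{-1}y+A^{-1}f=F_{q}^{\prime}(y)$.
\end{proof}

\section{Critical points on the singular matrices.}

We shall need a slightly larger class of nonlinearities.

\begin{definition}
Let $0<s<K$, with $s$ not an integer. A function
$\varphi:[0,\infty)\rightarrow[0,\infty)$ is \emph{admissible of order} $s$ if
it is smooth on $(0,\infty)$, if it is a positive multiple of $t^{1/s}$ near
$0$, and if $\varphi(t)=o(t^{2/K})$ as $t\rightarrow\infty$.
\end{definition}

Fix such a $\varphi$, and set:
\[
\Phi(x)=Q(x)-\varphi(v(x))
\]
This function is continuous and coercive, and it coincides with $Q$ on $\Sigma$.
Its critical points in $\Omega$ will be called \emph{regular}. They satisfy:
\begin{equation}
Q^{\prime}(x)=\lambda x^{\sharp},\qquad\lambda=v(x)\,\varphi^{\prime}(v(x))
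\label{reg}
\end{equation}

A \emph{singular critical point} is a critical point of the restriction of $Q$
to some $\Sigma_{j}$ with $j\geq1$. The tangent space to $\Sigma_{j}$ at $x$
consists of the matrices $\alpha x+x\beta$, with $\alpha$ and $\beta$ square. So
$x\in\Sigma$ is a singular critical point if and only if $y=Q^{\prime}(x)$
satisfies:
\begin{equation}
x^{T}y=0,\qquad yx^{T}=0 \label{sing}
\end{equation}
These relations say that $y$ is a linear map from $\ker x$ to $(\im x)^{\perp}$,
extended by zero on $(\ker x)^{\perp}$. By a \emph{critical value} we mean the
value of $\Phi$ at a critical point of either kind.

\begin{lemma}
\label{gen}For almost every $f$, the following hold:
\begin{enumerate}
\item[(G1)] There are finitely many singular critical points, and at each of
them the rank of $Q^{\prime}(x)$ equals the corank of $x$.
\item[(G2)] The regular critical points are non-degenerate.
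\item[(G3)] Distinct critical points, of either kind, have distinct values.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\geq1$, let $\mathcal{N}_{j}$ be the set of pairs $(x,y)$ with
$x\in\Sigma_{j}$ which satisfy (\ref{sing}). It is the normal bundle of
$\Sigma_{j}$. Let $\mathcal{N}_{0}$ be the graph of the gradient of
$\varphi\circ v$ over $\Omega$. The disjoint union $\mathcal{N}$ of these
manifolds has dimension $NK$. The critical points correspond to the preimages of
$f$ under the smooth map:
\[
e:\mathcal{N}\rightarrow X,\qquad e(x,y)=Ax-y
\]
By Sard's theorem, almost every $f$ is a regular value of $e$. This gives (G2).
It also shows that the singular critical points form a countable set, which is
finite since it is algebraic. The fibres of $\mathcal{N}_{j}$ are spaces of
$(N-K+j)\times j$ matrices, so the pairs with $\rank y<j$ form a null set in
$\mathcal{N}_{j}$. Its image under $e$ is null, and (G1) follows.

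Cover the regular points of $e$ by countably many open sets on which $e$ is a
diffeomorphism. Each one gives a smooth branch $x_{i}(f)$ of critical points,
with critical value $c_{i}(f)$. As $x_{i}(f)$ is critical on the manifold
$\Sigma_{j}$ in which it moves, the gradient of $c_{i}$ is $-x_{i}$. Hence the
set where $c_{i}=c_{k}$ and $x_{i}\neq x_{k}$ is a hypersurface. This gives
(G3).
\end{proof}

Note that (G1) does not involve $\varphi$. It implies that $Q^{\prime}$ does not
vanish on $\Sigma$. In the next lemma, $a_{n}\asymp b_{n}$ means that
$a_{n}/b_{n}$ stays between two positive constants for large $n$.

\begin{lemma}
\label{est}Assume (G1). Let $x_{n}\in\Omega$ converge to
$\bar{x}\in\Sigma_{j}$, with $j\geq1$, and set $y_{n}=Q^{\prime}(x_{n})$.
\begin{enumerate}
\item[(a)] If $\bar{x}$ is a singular critical point, the $j$ smallest singular
values of $x_{n}$ are $O(|y_{n}x_{n}^{T}|)$. In particular,
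$v(x_{n})=O(|y_{n}x_{n}^{T}|^{j})$.
\item[(b)] If $y_{n}=\lambda_{n}x_{n}^{\sharp}$ for some real $\lambda_{n}$,
then $\lambda_{n}\rightarrow0$, $\bar{x}$ is a singular critical point, and
$v(x_{n})\asymp|\lambda_{n}|^{j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (G1), the limit $\bar{y}$ of $y_{n}$ has rank $j$. So $j$ singular values
of $y_{n}$ stay away from $0$. For large $n$, there is then a $j$-dimensional
subspace of $\mathbb{R}^{K}$ in which every unit vector $u$ can be written
$u=y_{n}^{T}w$, with $|w|\leq C$. For such $u$ we have
$|x_{n}u|\leq C|x_{n}y_{n}^{T}|$, and the min-max principle gives the result.

(b) By (\ref{sharp}), $x_{n}^{T}y_{n}=\lambda_{n}I$. The limit
$\bar{x}^{T}\bar{y}$ is singular, so $\lambda_{n}\rightarrow0$. We also have
$|y_{n}x_{n}^{T}|=\sqrt{K}|\lambda_{n}|$. Hence (\ref{sing}) holds in the limit,
and (a) gives the upper bound on $v(x_{n})$. Since $\lambda_{n}x_{n}^{\sharp}$
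is bounded, all the singular values of $x_{n}$ are at least $c|\lambda_{n}|$,
for some $c>0$. The $K-j$ largest stay away from $0$, and the lower bound
follows.
\end{proof}

At a regular critical point with $v$ small, $\lambda$ is a fixed positive
multiple of $v^{1/s}$. Since $s$ is not an integer, part (b) shows that such
points cannot accumulate on $\Sigma$. Under (G1) and (G2), a compact subset of
$X$ therefore contains only finitely many critical points.

\section{A space of pairs.}

All coefficients are in $\mathbb{Z}/2$. For a locally compact space $Y$, denote
by $H_{c}^{\ast}(Y)$ its sheaf cohomology with compact supports, and set:
\[
b_{l}(Y)=\dim H_{c}^{NK-l}(Y)
\]
We call $Y$ \emph{negligible} if $H_{c}^{\ast}(Y)=0$. We use four standard
facts, for which we refer to \cite[Chapters II and V]{Br}:

\begin{enumerate}
\item[(H1)] If $Z$ is closed in $Y$, the long exact sequence gives
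$b_{l}(Y)\leq b_{l}(Z)+b_{l}(Y\setminus Z)$, with equality if $Z$ is negligible.
\item[(H2)] A product $Y\times[0,1)$ is negligible.
\item[(H3)] If $Y$ is an increasing union of open sets $U_{n}$, then
$H_{c}^{\ast}(Y)$ is the direct limit of the $H_{c}^{\ast}(U_{n})$.
\item[(H4)] If $Z$ is closed in an $n$-dimensional manifold $U$, then
$H_{c}^{n-l}(Z)$ is isomorphic to the singular homology group
$H_{l}(U,U\setminus Z)$.
\end{enumerate}

\begin{definition}
For $0\leq m\leq K$, let $M^{m}$ be the set of pairs $(x,S)$, where $x\in X$ and
$S$ is a symmetric positive semi-definite $K\times K$ matrix, such that:
\[
xS=0,\qquad\rank S\leq m
\]
Let $E_{i}\subset M^{K}$ be the set where $\rank S=i$. For $D\subset X$, we
write $M^{m}(D)$ and $E_{i}(D)$ for the subsets where $x\in D$.
\end{definition}

Thus $E_{0}=X$ and $M^{m}(\Omega)=\Omega$. Moreover, $M^{i-1}$ is closed in
$M^{i}$, with complement $E_{i}$.

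\begin{lemma}
\label{cone}If $1\leq j\leq m$ and $D\subset\Sigma_{j}$ is locally closed, then
$M^{m}(D)$ is negligible.
\end{lemma}

\begin{proof}
Over $x\in\Sigma_{j}$, the matrix $S$ is any positive semi-definite operator on
$\ker x$, the rank condition being automatic. Let $\tau\geq0$ be its least
eigenvalue on $\ker x$, and let $P_{x}$ be the orthogonal projection onto
$\ker x$. The map $(x,S)\mapsto((x,S-\tau P_{x}),\tau)$ is a homeomorphism from
$M^{m}(D)$ onto $\{\tau=0\}\times[0,\infty)$. Now apply (H2).
\end{proof}

Set $\mathcal{I}=\{N-K,\ldots,N-1\}$. The sum of its $i$ smallest elements is:
\[
\ell_{i}=i(N-K)+\frac{i(i-1)}{2}
\]
Denote by $\nu_{l}(m)$ the number of subsets of $\mathcal{I}$ which have at most
$m$ elements and whose sum is $l$. The next lemma is essentially contained in
\cite{Mi} and \cite{Va}.

\begin{lemma}
\label{betti}We have $b_{l}(M^{m})=\nu_{l}(m)$ for all $l$.
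\end{lemma}

\begin{proof}
Let $G_{i}$ be the Grassmannian of $i$-planes in $\mathbb{R}^{K}$. The map
$(x,S)\mapsto\im S$ makes $E_{i}$ a bundle over $G_{i}$. The fibre over $L$
consists of a matrix vanishing on $L$ and a positive definite operator on $L$,
so it is contractible. Hence $E_{i}$ is a manifold with the homotopy type of
$G_{i}$, and its dimension is:
\[
i(K-i)+N(K-i)+\frac{i(i+1)}{2}=NK-\ell_{i}
\]
By (H4), $b_{l}(E_{i})=\dim H_{l-\ell_{i}}(G_{i})$. Counting Schubert cells, we
find that this is the number of subsets of $\mathcal{I}$ with $i$ elements and
sum $l$. So (H1) gives $b_{l}(M^{m})\leq\nu_{l}(m)$.

By Lemma \ref{cone} and (H1), $M^{K}(\Sigma)$ is negligible. Therefore
$b_{l}(M^{K})=b_{l}(\Omega)=\dim H_{l}(\Omega)$. Now $\Omega$ retracts by
deformation onto the Stiefel manifold $\{x^{T}x=I\}$, whose mod $2$ Poincar\'{e}
polynomial is $\prod_{i\in\mathcal{I}}(1+t^{i})$ (see \cite[Section 3.D]{Ha}).
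Hence $b_{l}(M^{K})=\nu_{l}(K)$. Using (H1) again:
\[
b_{l}(M^{m})\geq b_{l}(M^{K})-\sum_{i>m}b_{l}(E_{i})=\nu_{l}(m)
\qedhere
\]
\end{proof}

\section{The lower bound.}

\begin{proposition}
\label{morse}Let $\varphi$ be admissible of order $s$, and let $m$ be the
integer part of $s$. If $f$ satisfies (G1), (G2) and (G3), then for every $l$
the function $\Phi$ has at least $\nu_{l}(m)$ regular critical points of Morse
index $l$.
\end{proposition}

The proof requires three lemmas. Write $M=M^{m}$. Call a singular critical point
\emph{shallow} if its corank $j$ satisfies $j\leq m$, that is, $j<s$. Call it
\emph{deep} if $j>s$.

By (H3) and Lemma \ref{betti}, we can choose $T$ so large that:
\begin{equation}
H_{c}^{\ast}\left(M(\{Q<T\})\right)\rightarrow H_{c}^{\ast}(M)
\quad\text{is onto} \label{onto}
\end{equation}
We may assume that $T$ is not a critical value. The set $B=\{\Phi\leq T\}$ is
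compact, so there are finitely many critical values below $T$.

We first switch off the nonlinearity near the matrices of corank greater than
$m$. Let $\rho(x)$ be the sum of the squares of the minors of $x$ of order
$K-m$. It vanishes exactly on these matrices. Take a smooth function
$\chi:\mathbb{R}\rightarrow[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. For $\delta>0$, set:
\[
R(x)=\chi\left(\rho(x)/\delta\right)\varphi(v(x)),\qquad\Psi=Q-R
\]
Then $\Phi\leq\Psi\leq Q$, with equality on $\Sigma$.

The derivative of a minor in the direction $\alpha x+x\beta$ is a linear
combination of minors of the same order. So the derivative of $\rho$ in that
direction is at most $C(|\alpha|+|\beta|)\rho$ in absolute value. That of
$\chi(\rho/\delta)$ is then at most $C(|\alpha|+|\beta|)$, with $C$ independent
of $\delta$. By (\ref{sharp}), the same bound holds for the derivative of
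$\ln v$. It follows that, on every bounded subset of $\Omega$:
\begin{equation}
|x^{T}R^{\prime}(x)|+|R^{\prime}(x)x^{T}|\leq C\,v(x)^{1/s} \label{small}
\end{equation}
with $C$ independent of $\delta$.

\begin{lemma}
\label{cut}If $\delta$ is small enough, $\Psi$ has no critical point in
$\Omega\cap B\cap\{\rho\leq2\delta\}$.
\end{lemma}

\begin{proof}
Otherwise there are such points $x_{n}$ for a sequence $\delta_{n}\rightarrow0$.
We may assume that they converge to some $\bar{x}$. Then $\rho(\bar{x})=0$, so
$\bar{x}$ has corank $j>s$. At $x_{n}$ we have $Q^{\prime}=R^{\prime}$. By
(\ref{small}), $\bar{x}$ is a singular critical point, and Lemma \ref{est}(a)
gives $v(x_{n})\leq C\,v(x_{n})^{j/s}$. This is impossible, since $v(x_{n})$ is
positive and tends to $0$.
\end{proof}

Fix such a $\delta$, so small that we also have $\rho>2\delta$ at every shallow
critical point. Then $\Psi=\Phi$ near the shallow critical points, and near
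every critical point of $\Psi$ in $\Omega\cap B$. The latter are therefore
regular critical points of $\Phi$, with the same value and the same index.

Now let $a<b\leq T$. Assume that $a$ and $b$ are not critical values, and that
$[a,b]$ contains at most one critical value. By (G3), it comes from a single
critical point. Set:
\[
D=\{a\leq\Psi<b\},\qquad D^{+}=\{a\leq\Psi\leq b\}
\]
The set $D^{+}$ is compact and contained in $B$. We shall use the vector field:
\begin{equation}
\xi(x)=\alpha(x)x+x\beta(x),\qquad\alpha(x)=Q^{\prime}(x)x^{T},\quad
\beta(x)=x^{T}Q^{\prime}(x) \label{field}
\end{equation}
Its trajectories have the form $x(t)=g(t)x(0)h(t)$, with $g$ and $h$ invertible,
so its flow preserves each $\Sigma_{j}$. We have
$(Q^{\prime},\xi)=|\alpha|^{2}+|\beta|^{2}$, which is positive on $\Sigma$
except at the singular critical points.

\begin{lemma}
\label{deep}If $[a,b]$ contains the value of a deep critical point, then $M(D)$
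is negligible.
\end{lemma}

\begin{proof}
In this case $D^{+}$ contains no shallow critical point, and no critical point
of $\Psi$ in $\Omega$. By (H1), it is enough to show that $E_{i}(D)$ is
negligible for $0\leq i\leq m$.

Take first $i=0$, so that $E_{0}(D)=D$. The function $\Psi$ is smooth outside
the closed set $Z=\Sigma\cap\{\rho\geq\delta\}$. Its gradient does not vanish on
$D^{+}\setminus Z$, because $\Psi^{\prime}=Q^{\prime}\neq0$ on
$\Sigma\setminus Z$. Along the flow of $\xi$, the function $\Psi$ has a
derivative $\gamma$ at every point. It equals $(Q^{\prime}-R^{\prime},\xi)$ on
$\Omega$ and $(Q^{\prime},\xi)$ on $\Sigma$, so it is continuous by
(\ref{small}). The points of $Z$ have corank at most $m$, and therefore
$\gamma>0$ on $D^{+}\cap Z$.

Choose a smooth $\theta:X\rightarrow[0,1]$, equal to $1$ near $Z$ and to $0$ on
the compact set $D^{+}\cap\{\gamma\leq0\}$. The vector field
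$\theta\xi+(1-\theta)\Psi^{\prime}$ is smooth. Along its flow, $\Psi$ has the
derivative $\theta\gamma+(1-\theta)|\Psi^{\prime}|^{2}$, which is continuous and
positive on $D^{+}$. So the flow gives a homeomorphism between $D$ and
$\{\Psi=a\}\times[a,b)$, and $D$ is negligible by (H2).

Take next $1\leq i\leq m$. Consider the manifold:
\[
Y_{i}=\{(L,x)\in G_{i}\times X\mid L\subset\ker x\}
\]
The function $Q(x)$ is smooth and proper on $Y_{i}$. Let $(L,x)$ be a critical
point, and $y=Q^{\prime}(x)$. The group $GL_{N}\times GL_{K}$ acts on $Y_{i}$,
so (\ref{sing}) holds, and $x$ is a singular critical point. In addition, $y$ is
orthogonal to all matrices which vanish on $L$. Hence $y$ vanishes on
$L^{\perp}$, and $\rank y\leq i$. By (G1), $x$ is shallow.

It follows that $Q$ has no critical point on $Y_{i}$ with value in $[a,b]$. So
$Y_{i}\cap\{a\leq Q<b\}$ is the product of a level set with $[a,b)$. Taking
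$L=\im S$ and replacing $S$ by the logarithm of its restriction to $L$, we
identify $E_{i}(D)$ with a vector bundle over this product. It is then itself a
product with $[a,b)$, and it is negligible.
\end{proof}

\begin{lemma}
\label{shallow}If $[a,b]$ does not contain the value of a deep critical point,
then $b_{l}(M(D))$ is at most the number of regular critical points of $\Phi$
with index $l$ and value in $[a,b]$.
\end{lemma}

\begin{proof}
Let $\Sigma_{>m}$ be the closed set of matrices of corank greater than $m$. On
the compact set $D^{+}\cap\Sigma_{>m}$ we have $\Psi=Q$ and
$(Q^{\prime},\xi)>0$. Lift the field (\ref{field}) to the pairs $(x,S)$ by:
\[
\dot{x}=\alpha x+x\beta,\qquad\dot{S}=-\beta S-S\beta^{T}
\]
If $\dot{g}=\alpha g$ and $\dot{h}=h\beta$, with $g(0)=I$ and $h(0)=I$, then
$x(t)=gx(0)h$ and $S(t)=h^{-1}S(0)h^{-T}$. So the lifted flow preserves $M$. It
shows that $M(D\cap\Sigma_{>m})$ is a product with $[a,b)$, hence negligible. By
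Lemma \ref{cone}, $M(D\cap\Sigma_{j})$ is also negligible for $1\leq j\leq m$.
Using (H1) and (H4), we get:
\begin{equation}
b_{l}(M(D))=b_{l}(D\cap\Omega)
=\dim H_{l}\left(\Omega\cap\{\Psi<b\},\,\Omega\cap\{\Psi<a\}\right)
\label{rel}
\end{equation}

We claim that, if $x\in D^{+}\cap\Omega$ and $v(x)$ is small enough, then
$\Psi^{\prime}(x)$ is not a non-negative multiple of $x^{\sharp}$. Suppose on
the contrary that $\Psi^{\prime}(x_{n})=\mu_{n}x_{n}^{\sharp}$, with
$\mu_{n}\geq0$ and $x_{n}\rightarrow\bar{x}\in D^{+}\cap\Sigma$. Set
$y_{n}=Q^{\prime}(x_{n})$. By (\ref{sharp}) and (\ref{small}):
\[
x_{n}^{T}y_{n}=\mu_{n}I+o(1),\qquad y_{n}x_{n}^{T}=\mu_{n}\Pi_{x_{n}}+o(1)
\]
The limit of $x_{n}^{T}y_{n}$ is singular, so $\mu_{n}\rightarrow0$, and
$\bar{x}$ is a singular critical point. By assumption it is shallow, of corank
$j<s$. Near $\bar{x}$ we have $\Psi=\Phi$. So for large $n$, and some $c>0$:
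\[
y_{n}=\lambda_{n}x_{n}^{\sharp},\qquad
\lambda_{n}=v(x_{n})\varphi^{\prime}(v(x_{n}))+\mu_{n}\geq c\,v(x_{n})^{1/s}
\]
Lemma \ref{est}(b) then gives $v(x_{n})\geq c^{\prime}v(x_{n})^{j/s}$, with
$c^{\prime}>0$. This is impossible, and the claim is proved.

For $\varepsilon>0$, the set $W_{\varepsilon}=\{v\geq\varepsilon\}$ is a
manifold with boundary, on which $\Psi$ is smooth. Its inner normal has the
direction of $x^{\sharp}$. Let $\varepsilon$ be small. By the claim, at every
point of $D^{+}\cap\partial W_{\varepsilon}$ some inward vector strictly
decreases $\Psi$. A partition of unity gives a vector field on the compact set
$D^{+}\cap W_{\varepsilon}$ which points inward along
$\partial W_{\varepsilon}$, equals $-\Psi^{\prime}$ near the critical points,
and strictly decreases $\Psi$ elsewhere. In this situation the boundary makes no
contribution to the Morse inequalities \cite{MV}. That is, the dimension of
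\[
H_{l}\left(W_{\varepsilon}\cap\{\Psi<b\},\,W_{\varepsilon}\cap\{\Psi<a\}\right)
\]
is at most the number of critical points of $\Psi$ of index $l$ in
$D\cap W_{\varepsilon}$, all of which are non-degenerate. Every compact subset
of $\Omega$ lies in some $W_{\varepsilon}$. So the group in (\ref{rel}) is the
direct limit of these groups, and the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{morse}]
Since $\{Q<T\}\subset\{\Psi<T\}$, the map (\ref{onto}) factors through
$H_{c}^{\ast}(M(\{\Psi<T\}))$. Choose non-critical values
$t_{0}<t_{1}<\cdots<t_{n}=T$, with $t_{0}<\min\Phi$, such that each interval
$[t_{k-1},t_{k}]$ contains at most one critical value. By Lemma \ref{betti} and
(H1):
\[
\nu_{l}(m)\leq b_{l}\left(M(\{\Psi<T\})\right)
\leq\sum_{k=1}^{n}b_{l}\left(M(\{t_{k-1}\leq\Psi<t_{k}\})\right)
\]
By Lemmas \ref{deep} and \ref{shallow}, the right-hand side is at most the
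number of regular critical points of index $l$.
\end{proof}

We now return to the eigenvalue problem. From here on:
\begin{equation}
1<p<\infty,\qquad p\neq2,\qquad s=K\max\left\{\frac1p,\,1-\frac1p\right\}
\label{s}
\end{equation}
so that $K/2<s<K$.

\begin{proposition}
\label{main}Assume (\ref{s}), and that $s$ is not an integer. For every
symmetric positive definite $A$ and almost every $f$, problem
$\mathcal{P}(A,f,p)$ has at least
\[
\sum_{0\leq j<s}\binom{K}{j}
\]
solutions.
\end{proposition}

\begin{proof}
Exchanging $p$ and $q$ does not change $s$, and $f\mapsto-A^{-1}f$ is a linear
isomorphism. So by Lemma \ref{dual} we may assume that $p<2$. Then
$F_{p}=\varphi\circ v$, where $\varphi(t)=st^{1/s}$ is admissible of order $s$.
Apply Lemma \ref{gen} and Proposition \ref{morse}, and sum over $l$.
\end{proof}

\section{The case $A=I$.}

The bound of Proposition \ref{main} cannot be raised, for any $N$, $K$ or $p$.
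In the next statement, $s$ may be an integer.

\begin{proposition}
\label{exact}Assume (\ref{s}). There is some $\eta>0$ such that, if the singular
values of $f$ are distinct and lie in $(2,2+\eta)$, then $\mathcal{P}(I,f,p)$
has exactly $\sum_{0\leq j<s}\binom{K}{j}$ solutions.
\end{proposition}

\begin{proof}
By Lemma \ref{dual} we may assume that $p<2$. The problem then reads:
\[
x-\lambda x^{\sharp}=f,\qquad v(x)=\lambda^{s},\qquad\lambda>0
\]
If $x=\sum\sigma_{i}u_{i}w_{i}^{T}$ is a singular value decomposition of a
solution, then $f=\sum(\sigma_{i}-\lambda/\sigma_{i})u_{i}w_{i}^{T}$. Up to
signs, this is a singular value decomposition of $f$. The singular values
$f_{i}$ of $f$ are distinct and positive, so its rank one terms are unique.
Hence, writing $f=\sum f_{i}u_{i}w_{i}^{T}$, every solution has the form:
\[
x=\sum z_{i}u_{i}w_{i}^{T},\qquad z_{i}-\lambda/z_{i}=f_{i}
\]
So $z_{i}$ is $r_{i}$ or $-\lambda/r_{i}$, where:
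\[
r_{i}=\frac12\left(f_{i}+\sqrt{f_{i}^{2}+4\lambda}\right)
\]
Let $J$ be the set of indices where $z_{i}<0$, and $j$ its cardinal. The
solutions correspond bijectively to the pairs $(J,\lambda)$ such that
$g_{J}(\lambda)=0$, where:
\[
g_{J}(\lambda)=(j-s)\ln\lambda+\sum_{i\notin J}\ln r_{i}-\sum_{i\in J}\ln r_{i}
\]

Set $r=1+\sqrt{1+\lambda}$, which is the value of $r_{i}$ for $f_{i}=2$. Note
that $r>2$ and $r^{2}>\lambda$. Set also:
\[
\theta_{i}=\frac{d\ln r_{i}}{d\ln\lambda}=\frac{\lambda}{r_{i}^{2}+\lambda},
\qquad\theta=\frac{\lambda}{r^{2}+\lambda}\in\left(0,\frac12\right)
\]
We have $\partial\ln r_{i}/\partial f_{i}=(f_{i}^{2}+4\lambda)^{-1/2}\leq1/2$,
and the function $u\mapsto\lambda/(e^{2u}+\lambda)$ is $1$-Lipschitz. So
$|\ln r_{i}-\ln r|\leq\eta$ and $|\theta_{i}-\theta|\leq\eta$, for all
$\lambda>0$.

If $j<s$, we get:
\[
\frac{dg_{J}}{d\ln\lambda}\leq j-s+(K-2j)\theta+K\eta
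\leq\max\{j,K/2\}-s+K\eta
\]
For small $\eta$ this is a negative constant, so $g_{J}$ has exactly one zero.
If $j\geq s$, we use $\ln\lambda<2\ln r$ to get:
\[
g_{J}(\lambda)\leq2(j-s)\ln r+(K-2j)\ln r+K\eta\leq(K-2s)\ln2+K\eta
\]
For small $\eta$ this is negative, so $g_{J}$ has no zero.
\end{proof}

\subsection{Example 1}

Take $N=K=3$. The largest number of solutions which is guaranteed for every $A$
and almost every $f$ is $4$ if $3/2<p<2$ or $2<p<3$. It is $7$ if $1<p<3/2$ or
$p>3$.

Take now $K=2$ and any $N\geq2$, so that $v$ is the area functional. Then
$1<s<2$, and the number is $3$ for every $p>1$ different from $2$.

\subsection{Example 2}

The lower bound can fail for special $f$. Take $N=K=2$ and $p=8/5$, so that
$s=5/4$. Take $A=I$ and $f=\operatorname{diag}(2,0)$. The singular vectors of
$f$ are still unique up to sign, so every solution is diagonal, with $z_{1}=r$
or $-\lambda/r$, and $z_{2}=\pm\sqrt{\lambda}$. In the first case, the condition
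$v(x)=\lambda^{s}$ reads $r=\lambda^{3/4}$. This has exactly one root, since
$\theta<1/2$. In the second case it reads $r=\lambda^{1/4}$. This has no root,
since $r>\max\{2,\sqrt{\lambda}\}$. So there are two solutions instead of three.

\section{The exceptional exponents.}

When $s$ is an integer, the singular critical points of corank $s$ are neither
shallow nor deep, and the proof of Proposition \ref{main} does not apply. We can
still recover the solutions of low index.

\begin{proposition}
\label{integer}Assume (\ref{s}), and that $s$ is an integer. For every symmetric
positive definite $A$ and almost every $f$, the number of solutions of
$\mathcal{P}(A,f,p)$ is at least the number of subsets of $\mathcal{I}$ whose
sum is less than $\ell_{s}$. This number is at least $2^{s-1}$. If
$N-K>(s-1)(K-s)$, it equals $\sum_{0\leq j<s}\binom{K}{j}$, and the bound is
sharp.
\end{proposition}

\begin{proof}
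Again we may assume that $p<2$. Note that $s\geq2$, since $K/2<s<K$. Set
$s^{\prime}=s-1/2$. Take a smooth non-decreasing function $\kappa$ on
$(0,\infty)$, with $\kappa(u)=u^{1/s^{\prime}-1/s}$ for $u\leq1/2$ and
$\kappa(u)=1$ for $u\geq1$. For every integer $n\geq1$, the function
\[
\varphi_{n}(t)=s\,t^{1/s}\kappa(nt),\qquad\varphi_{n}(0)=0
\]
is admissible of order $s^{\prime}$. There are positive constants, independent
of $n$, such that:
\begin{equation}
c\,t^{1/s^{\prime}}\leq t\varphi_{n}^{\prime}(t)\leq C\,t^{1/s}
\qquad\text{for }0<t\leq1/n \label{between}
\end{equation}
Almost every $f$ satisfies (G1), (G2) and (G3) for all the functions
$\Phi_{n}=Q-\varphi_{n}\circ v$ at once. Fix such an $f$. A subset of
$\mathcal{I}$ with sum less than $\ell_{s}$ has at most $s-1$ elements. So by
Proposition \ref{morse}, $\Phi_{n}$ has at least the announced number of regular
critical points of index less than $\ell_{s}$. Those with $v>1/n$ solve
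$\mathcal{P}(A,f,p)$. It remains to show that, for large $n$, none of them has
$v\leq1/n$.

Suppose that such a point $x_{n}$ exists for infinitely many $n$, and let
$\lambda_{n}>0$ be its multiplier in (\ref{reg}). Since
$(Ax_{n}-f,x_{n})=K\lambda_{n}$ is bounded, a subsequence of $x_{n}$ converges
to a point of some $\Sigma_{j}$, with $j\geq1$. By Lemma \ref{est}(b),
$\lambda_{n}\asymp v(x_{n})^{1/j}$. Comparing with (\ref{between}), we get
$s^{\prime}\leq j\leq s$, so $j=s$. By Lemma \ref{est}(a), the $s$ smallest
singular values of $x_{n}$ are $O(\lambda_{n})$.

Let $\omega$ be a skew-symmetric $N\times N$ matrix which vanishes on the left
singular vectors belonging to the $K-s$ largest singular values of $x_{n}$. Then
$|\omega x_{n}|\leq C\lambda_{n}|\omega\Pi_{x_{n}}|$. The function $v$ is
constant along the curve $e^{t\omega}x_{n}$. Differentiating $\Phi_{n}$ twice
along this curve at the critical point $x_{n}$, we get:
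\begin{align*}
\Phi_{n}^{\prime\prime}(x_{n})(\omega x_{n},\omega x_{n})
& =(A\omega x_{n},\omega x_{n})+\lambda_{n}(x_{n}^{\sharp},\omega^{2}x_{n})\\
& \leq\left(C^{\prime}\lambda_{n}^{2}-\lambda_{n}\right)|\omega\Pi_{x_{n}}|^{2}
\end{align*}
For large $n$ this is negative whenever $\omega x_{n}\neq0$. The matrices
$\omega x_{n}$ form a space of dimension:
\[
\binom{N-K+s}{2}-\binom{N-K}{2}=\ell_{s}
\]
So $x_{n}$ has index at least $\ell_{s}$, a contradiction.

Finally, $\ell_{s}-\ell_{s-1}=N-K+s-1>0$. So all subsets of the $s-1$ smallest
elements of $\mathcal{I}$ are counted, and there are $2^{s-1}$ of them. A subset
with at most $s-1$ elements has sum at most $\ell_{s-1}+(s-1)(K-s+1)$. This is
less than $\ell_{s}$ if $N-K>(s-1)(K-s)$, and sharpness then follows from
Proposition \ref{exact}.
\end{proof}

For square matrices and integer $s$, a gap remains between Propositions
\ref{exact} and \ref{integer}. The first case is $N=K=3$ and $p=3$, where they
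show only that the best bound lies between $2$ and $4$.

\begin{thebibliography}{9}

\bibitem{BD} J. A. Baaijens and J. Draisma, \emph{Euclidean distance degrees of
real algebraic groups}, Linear Algebra Appl. 467 (2015), 174--187.

\bibitem{Br} G. E. Bredon, \emph{Sheaf theory}, second edition, Springer, 1997.

\bibitem{DLT} D. Drusvyatskiy, H.-L. Lee and R. R. Thomas, \emph{Counting real
critical points of the distance to orthogonally invariant matrix sets}, SIAM J.
Matrix Anal. Appl. 36 (2015), 1360--1380.

\bibitem{Ek} I. Ekeland, \emph{A duality theory for some non-convex functions of
matrices}, Ricerche Mat. 55 (2006), 1--12; arXiv:math/0307333.

\bibitem{Ha} A. Hatcher, \emph{Algebraic topology}, Cambridge University Press,
2002.

\bibitem{KMQS} K. Kozhasov, A. Muniz, Y. Qi and L. Sodomaco, \emph{On the minimal
algebraic complexity of the rank-one approximation problem for general inner
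products}, arXiv:2309.15105.

\bibitem{Mi} H. Miller, \emph{Stable splittings of Stiefel manifolds}, Topology
24 (1985), 411--419.

\bibitem{MV} M. Morse and G. B. Van Schaack, \emph{The critical point theory
under general boundary conditions}, Ann. of Math. 35 (1934), 545--571.

\bibitem{Va} V. A. Vassiliev, \emph{A geometric realization of the homology of
classical Lie groups, and complexes $S$-dual to flag manifolds}, St. Petersburg
Math. J. 3 (1992), 809--815.

\end{thebibliography}

\end{document}
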